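\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\usepackage{algpseudocode}

\newcommand{\eps}{\varepsilon}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\amb}{\mathrm{amb}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Nearly instance-optimal assembly of circular sequences\\ from corrupted shotgun reads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shotgun sequencing produces randomly located fragments, or reads, of a long sequence, and an assembler has to put them back together. Ganguly, Mossel, and R\'acz showed that a uniformly random sequence can be assembled approximately even if an adversary makes $\eps L$ insertions, deletions, and substitutions in each read of length $L$. They asked what is possible for arbitrary sequences, which may contain long approximate repeats.

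We give a polynomial-time algorithm that is nearly optimal on \emph{every} circular sequence, in the following sense. Fix $\eta>0$ and let $L$ exceed a constant. From a constant times the number of reads needed for coverage, the algorithm outputs a sequence that cannot be distinguished from the true one by any number of reads of lower quality: length $(1-\eta)L$, error rate $C(\eta)\eps$, and starting points that are uniform only up to a factor $1\pm\eta$. Its error in edit distance is thus at most twice an information-theoretic lower bound for such reads. Nothing is assumed about repeats.

When $\eps$ is small and every approximate repeat has a bounded number of copies, we also show that indistinguishable sequences are rearrangements of the true one at approximate repeats, up to $O(\eps)$ edits per letter. For these sequences this determines the best achievable error under uniform sampling, up to constant factors in the error and the error rate and a factor $1+\eta$ in the read length.
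\end{abstract}

\section{Introduction}\label{sec:intro}

A DNA sequencer does not read a genome from one end to the other. It returns many fragments, called reads, from unknown locations, and the genome is then inferred from the way they overlap. Two things make this hard. The reads contain errors, whose nature depends on the technology. And the genome contains repeats, so that two reads may overlap well and still come from distant places.

Much is known about each difficulty separately. For error-free reads, the ambiguities caused by repeats were described by Ukkonen~\cite{Ukkonen} and Pevzner~\cite{Pevzner}, and Bresler, Bresler, and Tse~\cite{BBT} gave an efficient assembler whose requirements are expressed through the repeats of the given genome. For i.i.d.\ genomes, which have no long repeats, the error-free threshold was found in~\cite{MBT}, and it survives a fair amount of independent noise~\cite{MRTM}.

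Ganguly, Mossel, and R\'acz~\cite{GMR} asked for assemblers that do not depend on an error profile. In their model an adversary may replace each read of length $L$ by any string within edit distance $\eps L$. They proved that a uniformly random sequence of length $n$ can still be recovered to within edit distance $O(\eps n)$. Since real genomes have long repeats, they proposed the problem of finding the limits of approximate reconstruction for arbitrary sequences, in terms of their approximate repeats.

The two difficulties interact badly. Consider the circular sequence $WAWB$, where the word $W$ is longer than the reads. The overlaps are equally consistent with $WAWAWB$, so an assembler has to count copies. With exact reads one counts equal substrings and looks for an Eulerian circuit in the de Bruijn graph. With corrupted reads, equality has to be replaced by closeness, which is not transitive. The copies of a repeat may drift apart gradually, and there may be no sensible way to divide them into classes. Insertions and deletions also remove any common system of coordinates. Several standard formulations of assembly that work with overlaps directly are NP-hard~\cite{MGMB}.

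We show that a single efficient algorithm nevertheless does nearly as well as possible on each circular sequence. Its output is a \emph{twin} of the true sequence: the two cannot be told apart by any number of reads that are slightly shorter, are sampled slightly less evenly, and have an error rate larger by a constant factor. Any question about the sequence that such reads could settle is therefore answered correctly by the output. We then describe the twins explicitly when the error rate is small and repeats have a bounded number of copies. Apart from scattered edits, they are the sequences obtained by cutting the true one at approximate repeats and permuting the pieces. The constants in our results are large, and we make no claim that the algorithm is practical.

\section{Problem setting}\label{sec:problem}

We use the corruption model of~\cite{GMR}, with three changes. The sequence is arbitrary. It is circular, as in~\cite{SCT,SKXCT}, which removes boundary effects. Finally, we add a parameter $\beta$ that allows uneven sampling.

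Let $\Sigma$ be a finite alphabet with at least two letters. A circular sequence $X$ has positions $\Z/|X|\Z$, and $\dist$ denotes distance along this cycle. We write $X[p,q)$ for the word $X_pX_{p+1}\cdots X_{q-1}$. The edit distance $\ed$ between two words is the least number of insertions, deletions, and substitutions that turn one into the other. For circular sequences we minimize over rotations. The triangle inequality still holds, because an alignment can be rotated.

Fix a nominal length $n$, known to the algorithm. For $0\le\beta<1$, a probability distribution $\theta$ on the positions of $X$ is \emph{$\beta$-balanced} if $|n\theta(p)-1|\le\beta$ for all $p$. An \emph{$(L,\eps,\beta)$-experiment on $X$ with $N$ reads} has two steps.
\begin{itemize}
\item Starting points $T_1,\dots,T_N$ are drawn independently from an unknown $\beta$-balanced distribution. The true reads are $R_i=X[T_i,T_i+L)$.
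\item An adversary, who sees everything and may randomize, chooses words $\wt R_i$ with $\ed(R_i,\wt R_i)\le\eps L$. The algorithm receives $\wt R_1,\dots,\wt R_N$.
\end{itemize}
We only consider sequences that admit a $\beta$-balanced distribution, so $n/(1+\beta)\le|X|\le n/(1-\beta)$. When $\beta=0$ the length is exactly $n$ and the starting points are uniform. For a failure probability $\delta\in(0,1/2]$ we put
\[
N_{\cov}=\frac nL\ln\frac{n}{L\delta},
\]
the Lander--Waterman estimate~\cite{LW} of the number of reads needed to cover the sequence.

No algorithm has small error on all sequences, so we need a benchmark that depends on $X$. We call $X$ and $Y$ \emph{$(L,\eps,\beta)$-twins} if there is a random pair $(p,y)$, consisting of a position of $X$ and a position of $Y$, such that both marginals are $\beta$-balanced and
\begin{equation}\label{eq:twin}
\ed\bigl(X[p,p+L),\,Y[y,y+L)\bigr)\le\eps L\qquad\text{with probability one.}
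\end{equation}
For example, $(L,0,0)$-twins are sequences of length $n$ with the same multiset of substrings of length~$L$. The \emph{ambiguity} of $X$ is
\[
\amb_X(L,\eps,\beta)=\max\{\ed(X,Y): Y\text{ is an $(L,\eps,\beta)$-twin of }X\}.
\]
This is a modulus of continuity in the spirit of Donoho and Liu~\cite{DL}, and it gives the usual two-point lower bound.

\begin{proposition}\label{prop:lower}
If $X$ and $Y$ are $(L,\eps,\beta)$-twins, then for every $N$ there are $(L,\eps,\beta)$-experiments on $X$ and on $Y$ whose data have the same law. In one of the two, any given algorithm has error at least $\ed(X,Y)/2$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
Draw independent pairs $(p_i,y_i)$ as in~\eqref{eq:twin} and present the words $Y[y_i,y_i+L)$. They are error-free reads of $Y$, and they are permitted corruptions of reads of $X$. Every output is at distance at least $\ed(X,Y)/2$ from $X$ or from $Y$.
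\end{proof}

\section{Results}\label{sec:results}

We begin by recalling what is known for random sequences.

\begin{theorem}[Random sequences~{\cite[Theorem 3.3]{GMR}}]\label{thm:GMR}
For every $C>3$ there are constants $\overline C$, $C'$, and $\eps_0>0$, depending only on $C$ and $\Sigma$, with the following property. Let $0<\eps<\eps_0$, let $L=\overline L\ln n$ for a constant $\overline L\ge\overline C/\eps$, and let $n$ be large. Then a uniformly random linear sequence of length $n$ can be reconstructed to within edit distance $C\eps n$, with probability at least $1-\delta$, from $C'N_{\cov}/\eps$ uniformly located reads with error rate $\eps$.
\end{theorem}

The algorithm behind this theorem repeatedly appends a read that overlaps the current one well. This is safe because distant substrings of a random sequence are far apart in edit distance. Our main result needs no property of the sequence at all.

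\begin{theorem}[Arbitrary sequences]\label{thm:main}
There are an absolute constant $C_0$ and a deterministic polynomial-time algorithm with the following property. Let $0<\eta\le1/2$ and $C=C_0\eta^{-15}$. Suppose that
\[
C\le L\le n,\qquad \eps\ge0,\qquad \beta\le\eta/C_0,\qquad N\ge CN_{\cov},
\]
and put $L'=\lceil(1-\eta)L\rceil$. The algorithm is given $n$, $L$, $\eta$, and the $N$ reads of an $(L,\eps,\beta)$-experiment on an arbitrary circular sequence $X$. With probability at least $1-\delta$ over the starting points, and for all corruptions, its output $\wh X$ is an $(L',C\eps,\eta)$-twin of $X$. In particular,
\[
\ed(X,\wh X)\le\amb_X(L',C\eps,\eta).
\]
\end{theorem}

By Proposition~\ref{prop:lower}, no algorithm can guarantee less than half of this bound on $X$ and its twins in $(L',C\eps,\eta)$-experiments, even with unlimited reads and unlimited time. The same comparison holds for any other metric on sequences, since being a twin does not depend on how the output is scored. The algorithm is not told $\eps$. The statement is informative when $C\eps$ is small. We show in Section~\ref{sec:discussion} that neither occurrence of $\eta$ can be removed from the conclusion that $\wh X$ is a twin.

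Next we express the ambiguity through repeats. Positions $p,p'$ of $X$, possibly equal, form an \emph{$(\ell,\eps)$-repeat} if
\[
\ed\bigl(X[p,p+\ell),X[p',p'+\ell)\bigr)\le\eps\ell .
\]
We say that $X$ has \emph{at most $m$ copies at scale $(\ell,\eps)$} if there are no $m+1$ positions, at mutual distances greater than $\eps\ell$, of which every two form an $(\ell,\eps)$-repeat. Some separation is needed here, since positions within distance $\eps\ell/2$ always form a repeat. The condition does not limit the number of repeats, their lengths, or the way they interleave.

Now cut $X$ into arcs of length at least $\alpha\ell$ and concatenate all of them in some cyclic order. The result is an \emph{$(\ell,\eps,\alpha)$-rearrangement} of $X$ if, whenever an arc $X[p,q)$ is followed by an arc $X[q',p')$, the positions $q$ and $q'$ form an $(\ell,\eps)$-repeat. For instance, $WAWBWD$ can be rearranged into $WAWDWB$ when $|W|\ge\ell$ and $\alpha\le1$. Let
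\[
\Delta_X(\ell,\eps,\alpha)=\max\{\ed(X,X'):X'\text{ is an $(\ell,\eps,\alpha)$-rearrangement of }X\}.
\]
It is classical that sequences with the same multiset of substrings of a given length are rearrangements of each other at exact repeats~\cite{Ukkonen,Pevzner}. The following theorem is a stable form of this fact.

\begin{theorem}[Twins and rearrangements]\label{thm:structure}
Let $X$ be a circular sequence of length $n$.
\begin{enumerate}[(a)]
\item For $0<\alpha\le1$, every $(\ell,\eps,\alpha)$-rearrangement of $X$ is an $(\ell,2\eps/\alpha,0)$-twin of $X$.
\item For all $m\ge1$ and $0<\eta\le1$ there is $\kappa=\kappa(m,\eta)\in(0,1)$ with the following property. Suppose that $1/\kappa\le\ell\le n/2$, that $0\le\eps\le\kappa$, and that $X$ has at most $m$ copies at scale $(\ell,\eps)$. If $(1+\eta)\ell\le L\le2\ell$, then every $(L,\kappa\eps,\kappa)$-twin of $X$ is within edit distance $\eps n/\kappa$ of an $(\ell,\eps,\kappa)$-rearrangement of $X$.
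\end{enumerate}
\end{theorem}

Together the two theorems give upper and lower bounds in terms of the same quantity. Both bounds concern uniform sampling and a known length.

\begin{corollary}[Limits of approximate reconstruction]\label{cor:limits}
For all $m\ge1$ and $0<\eta\le1$ there is $\kappa=\kappa(m,\eta)\in(0,1)$ with the following property. Let $\ell\le n/2$ and $1/\ell\le\eps\le\kappa/2$. Let $X$ be a circular sequence of length $n$ with at most $m$ copies at scale $(\ell,\eps)$, and put
\[
E=\Delta_X(\ell,\eps,\kappa)+\eps n/\kappa .
\]
\begin{enumerate}[(a)]
\item In every $(\lceil(1+\eta)\ell\rceil,\kappa\eps,0)$-experiment on $X$ with $N\ge N_{\cov}/\kappa$ reads, the algorithm of Theorem~\ref{thm:main}, run with a parameter depending only on $m$ and $\eta$, has error at most $E$ with probability at least $1-\delta$.
\item There is a sequence $Y$ of length $n$ such that every algorithm, given any number of reads, has error at least $E/10$ with probability at least $1/2$ in some $(\ell,2\eps/\kappa,0)$-experiment on $X$ or on~$Y$.
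\end{enumerate}
\end{corollary}

When $m=1$ the only rearrangement is $X$ itself, so $E=O(\eps n)$. This is the situation of Theorem~\ref{thm:GMR}. Indeed, by \cite[Lemmas 4.2 and 4.3]{GMR} and a union bound, a random sequence has $m=1$ with high probability when $\eps$ is small and $\ell$ is a large multiple of $\ln n$. In that case~\cite{GMR} obtains a much better constant than we do.

Apart from~\cite{GMR}, the closest work is that of Shomorony, Courtade, and Tse~\cite{SCT}, who treat arbitrary circular sequences with adversarial erasures or substitutions. They assume one read from every position, and they bound the number of errors per base as well as per read. They give a condition on approximate repeats under which the data determine the sequence uniquely. Their proof matches the substrings of two consistent sequences, and twins are an approximate version of such a matching. Their results do not cover insertions and deletions, sampled reads, or ambiguous sequences, and do not provide an efficient algorithm. Lam, Khalak, and Tse~\cite{LKT} give an assembler for noisy reads that clusters substrings into a de Bruijn graph. Their analysis assumes independent errors and a random genome with a few planted repeats. Partial assembly of arbitrary genomes is studied in~\cite{SKXCT} for error-free reads, with a distortion defined on assembly graphs. In the coding results of~\cite{GM,MY} the sequence may be designed so that its substrings are far apart.

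Several of our tools have precedents. Estimating multiplicities from coverage and enforcing them by a network flow appears in the work of Myers~\cite{Myers} and of Medvedev and Brudno~\cite{MB}; see also the convex relaxation of Ghodsi~\cite{Ghodsi}. Our landmarks play the role that minimizers play in~\cite{EBC}. Our cells come from the standard greedy method for clustering with a minimum cluster size (see~\cite{Aggarwal}), and merging cycles along a spanning tree goes back to Gilmore and Gomory~\cite{GG}. The new point is a dichotomy that holds for every sequence. Where a substring has few approximate copies, they can be counted \emph{exactly} in spite of the adversary. Where it has many, the error made in rounding a fractional flow is small compared with their number.

\section{Flow-based reconstruction algorithm and its analysis}\label{sec:aofa}

Section~\ref{sec:windows} states two lemmas about approximate copies. Section~\ref{sec:algo} describes the algorithm, and Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}. Theorem~\ref{thm:structure} and Corollary~\ref{cor:limits} are proved in Section~\ref{sec:structure}.

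\subsection{Results on approximate copies}\label{sec:windows}

Deleting the last letter of two words does not increase their edit distance, as the dynamic program for $\ed$ shows (see~\cite[Section 4.3]{GMR}). The same is true of the first letter. Hence
\begin{equation}\label{eq:mono}
\ed\bigl(x[i,j),y[i,j)\bigr)\le\ed(x,y)\qquad\text{for words $x,y$ of equal length.}
\end{equation}

A \emph{pointed string} is an element $u$ of $\Sigma^{\Z}$. Its shift $u+t$ is given by $(u+t)_i=u_{i+t}$. We identify a position $p$ of a circular sequence $X$ with the pointed string $(X_{p+i})_{i\in\Z}$. The first lemma says that gluing long pieces at approximate matches creates few errors. The proofs of both lemmas of this section are in Appendix~\ref{sec:appendix}.

\begin{lemma}[Splicing]\label{lem:splice}
Let $d(u,v)=\ed(u[-r^-,r^+),v[-r^-,r^+))$ with $r^-,r^+\ge0$. Let $Y$ be the circular concatenation of words $a_j[s_j,t_j)$, each of length at least $b'>0$, where the $a_j$ are pointed strings. Suppose that $d(a_j+t_j,a_{j+1}+s_{j+1})\le\zeta$ for all $j$, cyclically. If the position $y$ of $Y$ comes from coordinate $t$ of $a_j$, then
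\[
d(y,a_j+t)\le\bigl(\lceil r^-/b'\rceil+\lceil r^+/b'\rceil\bigr)\zeta .
\]
\end{lemma}

We now fix the scales used in the rest of the paper. Let $K$ be an integer larger than a suitable absolute constant, let $b\ge2$ be an even integer, and let $k\ge0$. Put
\begin{equation}\label{eq:scales}
h=20Kb,\quad H=20K^2h,\quad S=10KH,\quad \gamma=\frac1{100K},\quad \sigma=10Kk,\quad \rho=\frac Sb\,\sigma .
\end{equation}
Thus $b\ll h\ll H\ll S$ are lengths, with $S=4000K^4b$, and $k\le\sigma\le\rho$ are tolerances, with $\rho=40000K^5k$. Constants hidden in $O(\cdot)$ are absolute in the proofs below. Let $r>8S$ be an integer and let $J=\lceil r/b\rceil$. For $0\le i\le8$ define
\[
r_i=r-iS,\qquad d_i(u,v)=\ed\bigl(u[-r_i,r_i),v[-r_i,r_i)\bigr).
\]
Each $d_i$ satisfies the triangle inequality. By~\eqref{eq:mono},
\begin{equation}\label{eq:shift}
d_{i+1}(u+t,v+t)\le d_i(u,v)\qquad\text{whenever }|t|\le S.
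\end{equation}
So a comparison can be shifted at the cost of raising the index by one. We use this repeatedly.

Let $|X|\ge4S$. A \emph{sample} of $X$, with error $k$ and depth $M>0$, is a finite indexed family $U$ of pointed strings, called \emph{sites}, for which there is a map $\pi$ from $U$ to the positions of $X$ with
\begin{equation}\label{eq:sample}
d_0(u,\pi(u))\le k\ \text{ for all }u,\qquad (1-\gamma)M\le|\pi^{-1}(p)|\le(1+\gamma)M\ \text{ for all }p.
\end{equation}
The sites will be long substrings of the reads. The algorithm knows $U$, $M$, and the scales, but not~$\pi$. The neighborhood of a site $u$ is
\[
B(u)=\{v\in U: d_2(v+t,u)\le\rho\text{ for some }|t|\le10H\}.
\]
We call $u$ \emph{heavy} if $|B(u)|\ge KHM$, and \emph{light} otherwise.

The second lemma cuts the light part of $X$ into arcs and lists them with their exact multiplicities. The arcs are not located, but their contents and lengths are found approximately.

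\begin{lemma}[Exact counting]\label{lem:count}
There is a deterministic polynomial-time procedure that computes from $U$ a set $\Lambda$ of labels, a pointed string $a_c$ and a multiset $G_c$ of integers for each $c\in\Lambda$, and an integer $e_{c,c'}$ for each $c,c'\in\Lambda$, with the following property. Whenever $X$ and $\pi$ satisfy~\eqref{eq:sample}, there is a set of positions of $X$, called \emph{marks}, each carrying one label, for which (a)--(d) hold. Here $s(q)$ is the forward distance from the mark $q$ to the next mark, and $g(q)=\min\{s(q),5H\}$.
\begin{enumerate}[(a)]
\item Every mark $q$ has $s(q)>h$. If its label is $c$, then $d_2(q,a_c)\le\sigma$.
\item For every light site $u$ there is a mark $\pi(u)-t$ with $H-b\le t\le4H+b$.
\item There is a bijection $q\mapsto\lambda(q)$ from the marks labeled $c$ to $G_c$ with $|\lambda(q)-g(q)|\le2b$.
\item If $s(q)\le4H$ for all marks $q$, then $e_{c,c'}$ is the number of marks labeled $c$ for which the next mark is labeled $c'$.
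\end{enumerate}
\end{lemma}

\subsection{Flow-based reconstruction algorithm}\label{sec:algo}

We describe the algorithm for a given sample $U$ with known error $k$. The passage from reads to a sample, and the search for $k$, are at the end of Section~\ref{sec:analysis}.

\paragraph{Cells.}
Choose a maximal set $\Gamma$ of heavy sites whose neighborhoods are pairwise disjoint. For $c\in\Gamma$, start with the \emph{cell} $U_c=B(c)$. If a heavy site $u$ lies in none of these sets, then $B(u)$ meets $B(c)$ for some $c\in\Gamma$, and we add $u$ to one such cell $U_c$. The cells are disjoint and contain all heavy sites. Moreover,
\begin{equation}\label{eq:cell}
|U_c|\ge KHM,\qquad\text{and each $u\in U_c$ has }d_3(u,c+t_u)\le2\rho\text{ for some }|t_u|\le20H.
\end{equation}
To see the second claim, take $v\in B(u)\cap B(c)$; if $u\in B(c)$ we may take $v=u$. Then $d_2(v+t,u)\le\rho$ and $d_2(v+t',c)\le\rho$ for some $|t|,|t'|\le10H$, and $t_u=t-t'$ works.

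\paragraph{Tracks.}
A \emph{track} is a pointed string $a$ together with a nominal length $\lambda_a$. There are two kinds, and tracks listed separately are regarded as distinct.
\begin{itemize}
\item For each $c\in\Lambda$ and each element $\lambda$ of the multiset $G_c$ there is a \emph{fixed} track, with string $a_c$ and nominal length $\lambda$.
\item For each $c\in\Gamma$ and each integer $j$ with $|jb|\le21H$ there is a \emph{free} track of $c$, with string $c+jb$ and nominal length $3b$.
\end{itemize}
We form a directed graph. A track $a$ contributes the nodes $(a,t)$ for $-b\le t\le\lambda_a+4b$. Consecutive nodes are joined by \emph{step edges} $(a,t)\to(a,t+1)$, and such an edge spells coordinate $t$ of $a$. The node $(a,t)$ is an \emph{entry} if $t\le0$ and an \emph{exit} if $t\ge\lambda_a-2b$. There is a \emph{jump edge}, spelling nothing, from an exit $(a,t)$ to an entry $(a',t')$ whenever
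\[
d_4(a+t,a'+t')\le6\rho .
\]
Since $\lambda_a\ge3b$, a walk takes at least $b$ steps between consecutive jumps. The free tracks of a given $c\in\Gamma$ have at most $(42H/b+1)\cdot8b\le340H$ step edges in total.

\paragraph{The linear program.}
A fixed track $a$ may \emph{serve} a site $u$ if $d_3(a+t,u)\le2\rho$ for some $0\le t\le6H$. A free track of $c$ may serve exactly the sites of $U_c$. For a function $x$ on the edges, let $x(a)$ be its sum over the step edges of $a$. We look for a nonnegative circulation $x$ and weights $w(a,u)\ge0$, vanishing unless $a$ may serve $u$, such that
\begin{equation}\label{eq:LP}
\begin{aligned}
&x\bigl((a,0)\to(a,1)\bigr)=1&&\text{for every fixed track }a,\\
&\textstyle\sum_u w(a,u)=x(a)&&\text{for every track }a,\\
&\textstyle(1+\gamma)^{-1}\le M\sum_a w(a,u)\le(1-\gamma)^{-1}&&\text{for every site }u.
\end{aligned}
\end{equation}

With $\xi=20J\rho$, the algorithm is the following.
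\begin{algorithmic}[1]
\State Run the procedure of Lemma~\ref{lem:count}, and form the cells and the graph of tracks.
\State Find a solution $(x,w)$ of~\eqref{eq:LP}.
\State Find an integer circulation $z$ with $\lfloor x\rfloor\le z\le\lceil x\rceil$ on every edge.
\State Decompose $z$ into directed cycles. Let $Y_1,Y_2,\dots$ be the circular sequences they spell.
\State Join $Y_i$ and $Y_j$ if they have positions $y,y'$ with $d_7(y,y')\le2\xi$. Take a rooted spanning tree.
\State Merge the $Y_i$ along the tree, and output the result $\wh X$.
\end{algorithmic}
Step 3 uses the integrality theorem for circulations: if some circulation lies between integer lower and upper bounds, then an integer one does, and it can be found in polynomial time~\cite[Chapter 11]{Schrijver}.

In step 6 we work down from the root, giving each $Y_i$ an origin $o_i$. The origin of the root is arbitrary. Starting at $o_i$, cut $Y_i$ into at least two blocks with lengths in $[b/2,b]$, which is possible since $|Y_i|\ge b$. Call the block boundaries other than $o_i$ \emph{inner cuts}. Suppose that $Y_j$ is a child of $Y_i$, joined to it through $y\in Y_i$ and $y'\in Y_j$. Choose $|t|\le b$ such that $y+t$ is an inner cut, attach $Y_j$ to this cut, and set $o_j=y'+t$. Define the word $W_i$ recursively by writing the blocks of $Y_i$ in order and inserting at each inner cut the words $W_j$ of the children attached there. The output is the word of the root, closed into a circle.

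\subsection{Analysis of the flow-based algorithm}\label{sec:analysis}

In the next three lemmas $U$ is a sample of $X$. We first use $X$ to exhibit a solution of the linear program.

\begin{lemma}\label{lem:feasible}
The system~\eqref{eq:LP} has a solution.
\end{lemma}

\begin{proof}
The arcs $[q,q+g(q))$, one for each mark $q$, are disjoint. By Lemma~\ref{lem:count}(b) they contain $\pi(u)$ for every light site $u$. If a component of their complement is shorter than $2b$, append it to the preceding arc. Call the resulting arcs fixed. Cut the rest of the circle into free arcs with lengths in $[2b,4b)$. Every site located in a free arc is heavy, and so lies in a cell. Put $\nu(u)=1/|\pi^{-1}(\pi(u))|$.

We send one unit of flow across each arc. Consider a fixed arc $I$ starting at the mark $q$, and let $a$ be the fixed track that corresponds to $q$ under Lemma~\ref{lem:count}(c). Then $\lambda_a-2b\le|I|\le\lambda_a+4b$, so we can send one unit from the entry $(a,0)$ to the exit $(a,|I|)$. By Lemma~\ref{lem:count}(a), $d_3(a+t,q+t)\le\sigma$ for $0\le t\le|I|$. Hence $a$ may serve every site $u$ with $\pi(u)\in I$, and for these sites we set $w(a,u)=\nu(u)$. These weights add up to $|I|=x(a)$.

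Now consider a free arc $I$ starting at $q$, and a site $u\in U_c$ with $\pi(u)=q+s$, where $0\le s<|I|$. By~\eqref{eq:cell}, $d_3(q+s,c+t_u)\le3\rho$. Write $t_u-s=jb+e$ with $-b<e\le0$. Then $a=c+jb$ is a free track of $c$, and
\[
d_4(q+t,a+e+t)\le3\rho\qquad\text{for }0\le t\le|I|.
\]
The node $(a,e)$ is an entry and $(a,e+|I|)$ is an exit. Send $\nu(u)/|I|$ units from the first to the second. This adds $\nu(u)$ to $x(a)$, and we set $w(a,u)=\nu(u)$. Summed over the sites located in $I$, the flow is one unit.

Suppose that two consecutive arcs meet at the position $q$. Every exit used for the first arc, and every entry used for the second, is within $3\rho$ of $q$ in $d_4$. So all jump edges between them are present, and we route the unit of flow across them by the product coupling. This gives a circulation. Finally, each site $u$ has total weight $\nu(u)$, so the last line of~\eqref{eq:LP} follows from~\eqref{eq:sample}.
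\end{proof}

Let $\mathcal Y$ be the set of all positions of one or several circular sequences. A \emph{near-matching} of $\mathcal Y$ to $X$ is an array $\omega(y,p)\ge0$ such that
\[
\sum_p\omega(y,p)=1\ \text{ for all }y\in\mathcal Y,\qquad \sum_y\omega(y,p)=1+O(1/K)\ \text{ for all positions $p$ of $X$}.
\]
The next lemma shows that rounding keeps the right amount of sequence near every position of $X$.

\begin{lemma}\label{lem:round}
The positions of $Y_1,Y_2,\dots$ have a near-matching to $X$ that is supported on pairs with $d_6(y,p)\le\xi$.
\end{lemma}

\begin{proof}
\emph{The effect of rounding.} Let $a$ be a fixed track. Both $x$ and $z$ equal $1$ on the edge $(a,0)\to(a,1)$. Jumps arrive only at entries and leave only from exits. So both circulations equal $1$ on the step edges between $(a,0)$ and $(a,\lambda_a-2b)$, and are at most $1$ on the other step edges of $a$. Hence $x(a)$ and $z(a)$ lie in $[\lambda_a-2b,\lambda_a+5b]$. As $\lambda_a>h-2b$, this gives
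\begin{equation}\label{eq:fixed}
z(a)=(1+O(1/K))\,x(a)\qquad\text{for every fixed track }a.
\end{equation}
For $c\in\Gamma$, rounding changes each edge by at most $1$, so~\eqref{eq:cell} gives
\begin{equation}\label{eq:free}
\sum_{a\text{ free track of }c}|z(a)-x(a)|\le340H\le\frac{340}K\cdot\frac{|U_c|}M .
\end{equation}

\emph{New weights.} We change $w$ into weights $w'$ with $\sum_uw'(a,u)=z(a)$. For a fixed track $a$, multiply its weights by $z(a)/x(a)$, and then, within each cell, replace them by their average over that cell. For a free track $a$ of $c$, spread $z(a)$ evenly over $U_c$.

A site outside the cells is served only by fixed tracks, so by~\eqref{eq:fixed} it receives weight $(1+O(1/K))/M$. A cell $U_c$ is served by fixed tracks and by its own free tracks, which serve nothing else. By~\eqref{eq:fixed} and~\eqref{eq:free} it receives weight $(1+O(1/K))|U_c|/M$, shared equally among its sites. Thus
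\begin{equation}\label{eq:columns}
\sum_aw'(a,u)=\frac{1+O(1/K)}M\qquad\text{for every site }u.
\end{equation}
We also have
\begin{equation}\label{eq:loose}
w'(a,u)>0\quad\Longrightarrow\quad d_4(a+t',\pi(u))\le7\rho\ \text{ for some }|t'|\le50H.
\end{equation}
If $a$ may serve $u$, this follows from the definition of serving and~\eqref{eq:cell}. Otherwise $a$ is fixed, and $d_3(a+t,v)\le2\rho$ for some $0\le t\le6H$ and some $v$ in the cell $U_c$ that contains $u$. Then $d_3(a+t,c+t_v)\le4\rho$, so $d_4(a+t+t_u-t_v,u)\le6\rho$, which gives~\eqref{eq:loose}.

\emph{A matching up to shifts.} Each position $y$ of the $Y_i$ comes from a traversal of a step edge $(a,t)\to(a,t+1)$, with $|t|\le6H$. Lemma~\ref{lem:splice} gives $d_4(y,a+t)\le12J\rho$. Set
\[
\omega_0(y,p)=\frac1{z(a)}\sum_{u\in\pi^{-1}(p)}w'(a,u).
\]
Exactly $z(a)$ positions come from the track $a$, so $\omega_0$ is a near-matching by~\eqref{eq:sample} and~\eqref{eq:columns}. If $\omega_0(y,p)>0$, take $t'$ from~\eqref{eq:loose} and put $s(y,p)=t-t'$. Then
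\[
|s(y,p)|\le56H,\qquad d_5\bigl(y,p+s(y,p)\bigr)\le12J\rho+7\rho\le\xi .
\]

\emph{Averaging out the shifts.} Define $\omega$ by dividing each weight $\omega_0(y,p)$ equally among the $S$ pairs
\[
\bigl(y+j,\ p+s(y,p)+j\bigr),\qquad0\le j<S.
\]
By~\eqref{eq:shift} these pairs are within $\xi$ in $d_6$. The map $y\mapsto y+j$ permutes the positions of the $Y_i$, so each of them still has total weight $1$. The weight at a position $q$ of $X$ is $1/S$ times the $\omega_0$-weight of the pairs with $p+s(y,p)\in(q-S,q]$. These include all pairs with $p$ in a certain arc of length $S-112H$, and they all have $p$ in a certain arc of length $S+112H$. Since $S=10KH$, the weight at $q$ is $1+O(1/K)$.
\end{proof}

\begin{lemma}\label{lem:merge}
The graph in step 5 is connected. The positions of $\wh X$ have a near-matching to $X$ that is supported on pairs with $d_8(y,p)\le340J^2\rho$.
\end{lemma}

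\begin{proof}
Let $\omega$ be given by Lemma~\ref{lem:round}. Since $K$ is large, every position $p$ of $X$ has some $y_p$ with $\omega(y_p,p)>0$. Both $y_p+1$ and $y_{p+1}$ are within $\xi$ of $p+1$ in $d_7$. Hence the sequences that contain the $y_p$ all lie in one component. Every other position $y$ is matched to some $p$, and then $d_7(y,y_p)\le2\xi$. So the graph is connected.

The sequence $\wh X$ is a concatenation of all the blocks, so its positions are in bijection with those of the $Y_i$. Children are attached only at inner cuts. Therefore each word $W_j$ begins with the block of $Y_j$ that starts at $o_j$ and finishes with the block that ends at $o_j$. It follows that every junction of $\wh X$, other than the exact one at the origin of the root, joins two members of a set formed by one inner cut and the origins of the children attached to it. Each of these origins is within $2\xi$ of the cut in $d_8$. Lemma~\ref{lem:splice}, with $b'=b/2$ and $\zeta=4\xi$, now shows that corresponding positions of $\wh X$ and of the $Y_i$ are within $16J\xi$ in $d_8$. Transferring $\omega$ along the bijection proves the lemma, since $16J\xi+\xi\le340J^2\rho$.
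\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\lceil C_1/\eta\rceil$ for a large absolute constant $C_1$, and take $C_0$ large compared with $C_1$. Let $b$ be the largest even integer for which $S\le\eta L/20$. Since $L\ge C$, we have $b\ge2$ and $S\ge\eta L/40$. Put $r=\lfloor(L-S)/2\rfloor$. Then $|X|\ge4S$ and $r>8S$, and
\[
2r_8\ge L-18S\ge(1-\eta)L,\qquad J=O(K^5).
\]

\emph{From reads to a sample.} Truncate or pad each corrupted read to length $L$. It is then within edit distance $k_0=\min\{L,2\lfloor\eps L\rfloor\}$ of the true read. From the $i$th read form $S$ sites, one for each $0\le j<S$, by centering its substring $[j,j+2r)$ at the origin and padding with a fixed letter. Let $\pi$ send this site to $T_i+j+r$. By~\eqref{eq:mono}, the first condition in~\eqref{eq:sample} holds with $k=k_0$, whatever the adversary does.

Let $M=NS/n$. The size of $\pi^{-1}(p)$ is the number of starting points in an arc of length $S$. Divide the circle into $O(K^2n/L)$ intervals with lengths between $\gamma S/20$ and $\gamma S/10$. By the Chernoff bound, the number of starting points in a given interval is within a factor $1\pm\gamma/4$ of its mean, except with probability
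\[
2\exp\bigl(-\Omega(\gamma^3NS/n)\bigr)=2\exp\bigl(-\Omega(K^{-4}NL/n)\bigr).
\]
As $N\ge CN_{\cov}$, this holds for all the intervals with probability at least $1-\delta$. An arc of length $S$ lies between two unions of intervals whose lengths are in $[(1-\gamma/5)S,(1+\gamma/5)S]$. Also $\beta\le\gamma/4$. The second condition in~\eqref{eq:sample} follows, and we assume it from now on.

\emph{Finding $k$.} Run the algorithm with $k=0,1,\dots,L$, abandoning a run if one of its steps cannot be carried out. Accept the first output $\wh X$ that passes the following test, which is a linear program. There must be nonnegative weights on the pairs $(y,u)$, with $y$ a position of $\wh X$, $u\in U$, and $d_8(y,u)\le341J^2\rho$, that add up to $1$ for each $y$ and to a number within a factor $1\pm C_2/K$ of $1/M$ for each $u$. Here $C_2$ is an absolute constant that does not depend on $C_1$. If it is large enough, then the run with $k=k_0$ passes: take the near-matching of Lemma~\ref{lem:merge} and divide the weight of $(y,p)$ equally among the sites in $\pi^{-1}(p)$.

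Thus some run with $k\le k_0$ is accepted. Summing its weights over the fibers of $\pi$ gives a near-matching $\omega$ of $\wh X$ to $X$, supported on pairs with
\[
d_8(y,p)\le341J^2\rho+k_0=O(K^{15})\,\eps L .
\]

\emph{The output is a twin.} Adding up all the weights gives $|\wh X|=(1+O(1/K))|X|=(1+O(1/K))n$. So both marginals of the distribution $\omega/|\wh X|$ are $O(1/K)$-balanced, and hence $\eta$-balanced if $C_1$ is large. Draw $(y,p)$ from this distribution and shift both coordinates by $-r_8$. Since $L/2\le L'\le2r_8$, inequality~\eqref{eq:mono} shows that the words of length $L'$ starting at the shifted positions are within edit distance $C\eps L'$.

Each run uses polynomially many edit distance computations, a linear program, and a circulation problem. By~\eqref{eq:LP}, the total of $x$ over the step edges is at most $2|U|/M=2n$, so the cycle decomposition has polynomial size. As $n\le NL$, the running time is polynomial in $N$ and $L$.
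\end{proof}

\subsection{Twins and rearrangements}\label{sec:structure}

For Theorem~\ref{thm:structure}(b) we apply Lemma~\ref{lem:count} to a family that is a sample of two sequences at once. The counts it produces must then be correct for both.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
(a) Pair a uniform position of the rearrangement with the position of $X$ that it came from. By Lemma~\ref{lem:splice} with $r^-=0$, $r^+=\ell$, and $b'=\alpha\ell$, the two words of length $\ell$ starting there are within edit distance $\lceil1/\alpha\rceil\eps\ell\le2\eps\ell/\alpha$.

(b) Fix an admissible $K\ge24m$. Let $b$ be the largest even integer with $S\le\eta\ell/20$, and let $r=\lfloor L/2\rfloor$ and $k=\kappa\eps L$. If $\kappa$ is small in terms of $m$ and $\eta$, then $b\ge2$, $r>8S$, and
\begin{equation}\label{eq:kappa}
2r_4\ge\ell,\qquad\kappa\le\gamma,\qquad 4m\sigma\le4\rho\le\eps\ell,\qquad \eps\ell\le 2\kappa\ell\le h .
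\end{equation}
By the first inequality and~\eqref{eq:mono}, the hypothesis on $X$ has the following consequence.
\begin{quote}
$(*)$\quad A set of positions of $X$ with mutual distances greater than $\eps\ell$, any two of which are within $\eps\ell$ in $d_4$, has at most $m$ elements.
\end{quote}

Let $Y$ be an $(L,\kappa\eps,\kappa)$-twin of $X$. Consider the distributions with $\gamma$-balanced marginals on the pairs $(p,y)$ whose words of length $L$ are within edit distance $k$. They form a nonempty rational polytope, so one of them is uniform on a finite list of pairs, with repetitions. Let $U$ be the corresponding list of pointed strings $y+r$, and let $M=|U|/n$. Both sequences have length at least $n/2\ge4S$. So $U$ is a sample of $X$, by the map $(p,y)\mapsto p+r$, and a sample of $Y$, by the map $(p,y)\mapsto y+r$.

We claim that every site $u$ is light. Each site in $B(u)$ is located in $X$ within $10H$ of the set $A=\{p:d_2(p,u)\le2\rho\}$. By $(*)$, a maximal subset of $A$ with mutual distances greater than $\eps\ell$ has at most $m$ elements. Every point of $A$ is within $\eps\ell\le H$ of this subset. Therefore $|B(u)|\le m(22H+1)(1+\gamma)M<KHM$, as claimed.

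Lemma~\ref{lem:count} gives marks on $X$ and marks on $Y$. In either sequence every position is the location of a light site, so by part (b) of the lemma consecutive marks are at most $4H$ apart. Define the type of an arc between consecutive marks to be the ordered pair of their labels. By part (d), $X$ and $Y$ have the same number of arcs of each type. Pair the arcs of $X$ with those of $Y$, respecting types.

Let $[q,q+g)$ in $X$ and $[y,y+g')$ in $Y$ be partners. By part (a) of the lemma,
\[
d_2(q,y)\le2\sigma,\qquad d_2(q+g,y+g')\le2\sigma,
\]
and so $d_3(q+g,q+g')\le4\sigma$. Put $s=|g-g'|\le4H$ and $p=q+\min\{g,g'\}$. Since $ms\le S$, inequality~\eqref{eq:shift} shows that any two of the positions $p,p+s,\dots,p+ms$ are within $4m\sigma\le\eps\ell$ in $d_4$. Their mutual distances are at least $s$, so $(*)$ gives $|g-g'|\le\eps\ell$.

Now move all the marks of both sequences back by $r_2$, and cut there. The partner words $X[q-r_2,q-r_2+g)$ and $Y[y-r_2,y-r_2+g')$ are prefixes of the two words compared in $d_2(q,y)$. Their edit distance is therefore at most $2\sigma+|g-g'|\le2\eps\ell$. Let $X'$ be the concatenation of the arcs of $X$ in the cyclic order of their partners in $Y$. There are at most $n/h$ arcs, so by~\eqref{eq:kappa}
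\[
\ed(X',Y)\le2\eps\ell n/h\le\eps n/\kappa .
\]
Each arc is longer than $h\ge\kappa\ell$. The two cuts that meet at a junction of $X'$ come from marks with the same label. These marks are within $2\sigma$ in $d_2$, so the cuts form an $(\ell,\eps)$-repeat. Thus $X'$ is an $(\ell,\eps,\kappa)$-rearrangement of $X$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
Let $\kappa_1=\kappa(m,\eta/2)$ be the constant of Theorem~\ref{thm:structure}(b). Put $\eta'=\min\{\eta/4,\kappa_1\}$, let $C$ be the constant of Theorem~\ref{thm:main} for $\eta'$, and let $\kappa=\kappa_1/C$.

(a) Run the algorithm with parameter $\eta'$. With probability at least $1-\delta$ the output is an $(L',\kappa_1\eps,\kappa_1)$-twin of $X$, where $(1+\eta/2)\ell\le L'\le2\ell$. By Theorem~\ref{thm:structure}(b), it is within $\eps n/\kappa_1$ of an $(\ell,\eps,\kappa_1)$-rearrangement. This is also an $(\ell,\eps,\kappa)$-rearrangement, so the error is at most $E$.

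(b) Put $\eps'=2\eps/\kappa\le1$. By Theorem~\ref{thm:structure}(a), $\amb_X(\ell,\eps',0)\ge\Delta_X(\ell,\eps,\kappa)$. Next let $k=\lfloor\eps'\ell\rfloor\ge1$ and $s=\lfloor kn/\ell\rfloor\ge\eps'n/4$. The $s$ positions $\lfloor jn/s\rfloor$, $0\le j<s$, are distinct, and an arc of length $\ell$ contains at most $\lceil\ell s/n\rceil\le k$ of them. Overwriting all of them with one letter therefore gives an $(\ell,\eps',0)$-twin of $X$. Do this with each of two different letters. The two results differ by $s$ in the number of occurrences of the first letter, so one of them is at distance at least $s/2\ge\eps n/(4\kappa)$ from $X$. Hence
\[
\amb_X(\ell,\eps',0)\ge\max\Bigl\{\Delta_X(\ell,\eps,\kappa),\frac{\eps n}{4\kappa}\Bigr\}\ge\frac E5,
\]
and Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

We have shown that, for circular sequences and nearly uniform sampling, a polynomial-time algorithm recovers everything that unlimited data of somewhat lower quality could reveal. Theorem~\ref{thm:main} loses in three parameters. Two of these losses are unavoidable with $O(N_{\cov})$ reads, even when $\eps=\beta=0$. In the following examples $n$ is even and $2\le L\le n/4$.

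First, the imbalance cannot be zero. The sequences $0^{n/2}1^{n/2}$ and $0^{n/2+1}1^{n/2-1}$ have different letter counts, so they have no common $(L',0,0)$-twin. The laws of a single read differ only in the probabilities of $0^L$ and $1^L$, which are at least $1/4$ and change by $1/n$. Their relative entropy is $O(n^{-2})$, so telling them apart takes $\Omega(n^2)$ reads.

Second, $L'$ cannot equal $L$. The word $10^{L-2}1$ occurs in $10^{L-2}10^{n-L}$ and not in $10^{L-1}10^{n-L-1}$, so these sequences have no common $(L,0,\eta)$-twin. The laws of a single read are at total variation distance $2/n$. Telling them apart takes $\Omega(n)$ reads, which is much more than $N_{\cov}$ when $L\gg\ln n$ and $\delta$ is fixed.

We do not know how large the third loss, the factor $C$ in the error rate, has to be for an efficient algorithm. We have not tried to optimize the exponent $15$. Can $C$ be made independent of $\eta$, or small enough to matter at realistic error rates?

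Theorem~\ref{thm:main} holds for all circular sequences, but Corollary~\ref{cor:limits} requires a bounded number of copies. For repeats with very many copies, our algorithm finds the multiplicities only approximately. It is open whether the error in edit distance can still be bounded in terms of rearrangements that use each arc exactly once. We have also not treated the ends of a linear sequence.

Finally, we assume that every read obeys the error bound. The question raised in~\cite{GMR} about reads of widely varying quality is not addressed here. A natural goal is an analogue of Theorem~\ref{thm:main} in which each read has its own error budget.

\begin{thebibliography}{99}

\bibitem{Aggarwal}
G.~Aggarwal, R.~Panigrahy, T.~Feder, D.~Thomas, K.~Kenthapadi, S.~Khuller, and A.~Zhu.
Achieving anonymity via clustering.
\emph{ACM Transactions on Algorithms}, 6(3), 2010.

\bibitem{BBT}
G.~Bresler, M.~Bresler, and D.~Tse.
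Optimal assembly for high throughput shotgun sequencing.
\emph{BMC Bioinformatics}, 14(Suppl.~5):S18, 2013.

\bibitem{DL}
D.~L. Donoho and R.~C. Liu.
Geometrizing rates of convergence, II.
\emph{Annals of Statistics}, 19(2):633--667, 1991.

\bibitem{EBC}
B.~Ekim, B.~Berger, and R.~Chikhi.
Minimizer-space de Bruijn graphs: Whole-genome assembly of long reads in minutes on a personal computer.
\emph{Cell Systems}, 12(10):958--968, 2021.

\bibitem{GM}
R.~Gabrys and O.~Milenkovic.
Unique reconstruction of coded strings from multiset substring spectra.
\emph{IEEE Transactions on Information Theory}, 65(12):7682--7696, 2019.

\bibitem{GMR}
S.~Ganguly, E.~Mossel, and M.~Z. R\'acz.
Sequence assembly from corrupted shotgun reads.
In \emph{Proc.\ IEEE ISIT}, 2016. Numbering follows arXiv:1601.07086.

\bibitem{Ghodsi}
M.~Ghodsi.
Constructing a genome assembly that has the maximum likelihood.
arXiv:1302.4391, 2013.

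\bibitem{GG}
P.~C. Gilmore and R.~E. Gomory.
Sequencing a one state-variable machine: A solvable case of the traveling salesman problem.
\emph{Operations Research}, 12(5):655--679, 1964.

\bibitem{LKT}
K.-K. Lam, A.~Khalak, and D.~Tse.
Near-optimal assembly for shotgun sequencing with noisy reads.
\emph{BMC Bioinformatics}, 15(Suppl.~9):S4, 2014.

\bibitem{LW}
E.~S. Lander and M.~S. Waterman.
Genomic mapping by fingerprinting random clones: A mathematical analysis.
\emph{Genomics}, 2(3):231--239, 1988.

\bibitem{MY}
S.~Marcovich and E.~Yaakobi.
Reconstruction of strings from their substrings spectrum.
\emph{IEEE Transactions on Information Theory}, 67(7):4369--4384, 2021.

\bibitem{MB}
P.~Medvedev and M.~Brudno.
Maximum likelihood genome assembly.
\emph{Journal of Computational Biology}, 16(8):1101--1116, 2009.

\bibitem{MGMB}
P.~Medvedev, K.~Georgiou, G.~Myers, and M.~Brudno.
Computability of models for sequence assembly.
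In \emph{Proc.\ WABI}, 2007.

\bibitem{MBT}
A.~S. Motahari, G.~Bresler, and D.~N.~C. Tse.
Information theory of DNA shotgun sequencing.
\emph{IEEE Transactions on Information Theory}, 59(10):6273--6289, 2013.

\bibitem{MRTM}
A.~Motahari, K.~Ramchandran, D.~Tse, and N.~Ma.
Optimal DNA shotgun sequencing: Noisy reads are as good as noiseless reads.
In \emph{Proc.\ IEEE ISIT}, 2013.

\bibitem{Myers}
E.~W. Myers.
The fragment assembly string graph.
\emph{Bioinformatics}, 21(Suppl.~2):ii79--ii85, 2005.

\bibitem{Pevzner}
P.~A. Pevzner.
DNA physical mapping and alternating Eulerian cycles in colored graphs.
\emph{Algorithmica}, 13:77--105, 1995.

\bibitem{Schrijver}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem{SCT}
I.~Shomorony, T.~Courtade, and D.~Tse.
Do read errors matter for genome assembly?
In \emph{Proc.\ IEEE ISIT}, 2015. arXiv:1501.06194.

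\bibitem{SKXCT}
I.~Shomorony, G.~M. Kamath, F.~Xia, T.~A. Courtade, and D.~N. Tse.
Partial DNA assembly: A rate-distortion perspective.
In \emph{Proc.\ IEEE ISIT}, 2016. arXiv:1605.01941.

\bibitem{Ukkonen}
E.~Ukkonen.
Approximate string-matching with $q$-grams and maximal matches.
\emph{Theoretical Computer Science}, 92(1):191--211, 1992.

\end{thebibliography}

\appendix

\section{Proofs of the results on approximate copies}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:splice}]
For $i\ge0$ define a word $Z_i$ of length $r^+$ as follows. Read $Y$ from the position $y$ until $i$ junctions have been crossed, and from then on continue along the current pointed string. Then $Z_0=(a_j+t)[0,r^+)$, and $Z_i=Y[y,y+r^+)$ for $i=\lceil r^+/b'\rceil$.

The words $Z_i$ and $Z_{i+1}$ agree up to the next junction. What remains of them, if anything, are prefixes of equal length of $(a_{j+i}+t_{j+i})[0,r^+)$ and $(a_{j+i+1}+s_{j+i+1})[0,r^+)$. So $\ed(Z_i,Z_{i+1})\le\zeta$ by~\eqref{eq:mono}, and
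\[
\ed\bigl(Y[y,y+r^+),(a_j+t)[0,r^+)\bigr)\le\lceil r^+/b'\rceil\zeta .
\]
Reading backwards gives the bound $\lceil r^-/b'\rceil\zeta$ for the coordinates in $[-r^-,0)$. Edit distance is subadditive under concatenation, so the two bounds can be added.
\end{proof}

We prepare for Lemma~\ref{lem:count} with two lemmas about a single light site. From now on $X$ and $\pi$ satisfy~\eqref{eq:sample}. The first lemma says that a light site has few copies and that they are well separated.

\begin{lemma}\label{lem:light}
Let $c$ be a light site.
\begin{enumerate}[(a)]
\item Let $P$ be a set of positions at mutual distances at least $H$. If each $p\in P$ has $d_2(p+t,c)\le\rho-k$ for some $|t|\le9H$, then $|P|\le2K$.
\item If $d_1(p,c)\le\sigma$ and $d_1(p',c)\le\sigma$, then $\dist(p,p')\le b$ or $\dist(p,p')>9H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $p\in P$ and $\pi(v)=p+s$ with $0\le s<H$, then $d_2(v+t-s,c)\le\rho$, so $v\in B(c)$. Thus $|P|H(1-\gamma)M\le|B(c)|<KHM$.

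(b) Suppose that $p'=p+s$ with $b<s\le9H$. Then $d_1(p,p+s)\le2\sigma$. By~\eqref{eq:shift}, $d_2(p+js,p+(j+1)s)\le2\sigma$ whenever $0\le js\le S$. For $0\le js\le2KH$ we get
\[
d_2(p+js,c)\le(2j+1)\sigma\le(4KH/b+1)\sigma\le\rho-k .
\]
Each of the $2K+1$ positions $p+iH$, $0\le i\le2K$, is within $9H$ of such a point $p+js$. Their mutual distances are at least $H$, because $|X|\ge4S$. This contradicts (a).
\end{proof}

The next lemma finds a tolerance at which no copy of $c$ is borderline. At that tolerance all sites agree on where the copies are, up to a displacement of $b$.

\begin{lemma}\label{lem:gap}
For each light site $c$ one can compute from $U$ a threshold $\zeta_c$ and an integer $m_c\le2K$ with the following property. Say that a site $u$ \emph{sees $c$ at $t$} if $|t|\le S$ and $d_1(u+t,c)\le\zeta_c$. There is a set $P_c$ of $m_c$ positions, containing $\pi(c)$, with mutual distances greater than $9H$ and with $d_1(p,c)\le\sigma$ for $p\in P_c$, such that for all $u\in U$ and $|t|\le S$,
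\begin{equation}\label{eq:sees}
\pi(u)+t\in P_c\quad\Longrightarrow\quad u\text{ sees $c$ at }t\quad\Longrightarrow\quad\dist(\pi(u)+t,P_c)\le b .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le\zeta\le\sigma$ let $A_\zeta=\{p:d_1(p,c)\le\zeta\}$. By Lemma~\ref{lem:light}(b), $A_\sigma$ splits into clusters of diameter at most $b$ that are more than $9H$ apart. By Lemma~\ref{lem:light}(a) there are at most $2K$ of them. Let $\mu(\zeta)$ be the number of clusters that meet $A_\zeta$. This is nondecreasing, and $\mu(k)\ge1$ since $\pi(c)\in A_k$.

Let $f(\zeta)$ be the number of sites $u$ such that $d_1(u+t,c)\le\zeta$ for some $0\le t<H$, and let $\wh\mu(\zeta)$ be the integer nearest to $f(\zeta)/(MH)$. By~\eqref{eq:shift} and~\eqref{eq:sample},
\begin{equation}\label{eq:noise}
|d_1(u+t,c)-d_1(\pi(u)+t,c)|\le k\qquad\text{for }|t|\le S.
\end{equation}
So for $k\le\zeta\le\sigma-k$,
\[
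(1-\gamma)MH\,\mu(\zeta-k)\le f(\zeta)\le(1+\gamma)M(H+b)\,\mu(\zeta+k).
\]
We have $(1+\gamma)(H+b)\le(1+2\gamma)H$ and $2\gamma\cdot2K<1/2$. Therefore
\[
\mu(\zeta-k)\le\wh\mu(\zeta)\le\mu(\zeta+k).
\]

The $2K+1$ numbers $\wh\mu((4j+2)k)$, $0\le j\le2K$, are nondecreasing and lie in $\{1,\dots,2K\}$. Hence there is a least $j\in\{1,\dots,2K\}$ with $\wh\mu((4j-2)k)=\wh\mu((4j+2)k)$. Let $m_c$ be this common value and let $\zeta_c=4jk$. Then
\[
\mu(\zeta_c+k)\le\wh\mu(\zeta_c+2k)=m_c=\wh\mu(\zeta_c-2k)\le\mu(\zeta_c-k).
\]
So exactly $m_c$ clusters meet $A_{\zeta_c+k}$, and all of them meet $A_{\zeta_c-k}$. Let $P_c$ consist of one point of $A_{\zeta_c-k}$ from each, with $\pi(c)$ chosen in its own cluster. Now~\eqref{eq:sees} follows from~\eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
\emph{Choosing landmarks.} Go through the light sites in order. Accept $c$ unless it sees a previously accepted site at some $|t|\le H$. The accepted sites, or \emph{landmarks}, form the set $\Lambda$. By~\eqref{eq:sees}, and since $\pi(c)\in P_c$,
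\begin{enumerate}[(i)]
\item the positions $\pi(c)$, $c\in\Lambda$, have mutual distances greater than $H$;
\item for each light site $u$ there is $c\in\Lambda$ with $\dist(\pi(u),P_c)\le H+b$.
\end{enumerate}

\emph{Separating the marks.} Copies of different landmarks may nearly coincide, so we shift them apart. We choose integers $\tau_c\in[2H,3H)$ in the order of acceptance. Call $\tau\in[2H,3H)$ \emph{forbidden} for $c$ if some site sees $c$ at $0$ and sees an earlier landmark $c'$ at some $t'$ with
\[
|t'-\tau_{c'}+\tau|\le h .
\]
In that case $|t'|\le H+h$. By~\eqref{eq:sees} there are $p\in P_c$ and $p'=p+t''\in P_{c'}$ with $|t''-t'|\le2b$, so that $|t''|\le2H$. Since $d_1(\pi(c'),p')\le k+\sigma$, we obtain
\[
d_2(\pi(c')-t'',c)\le k+2\sigma\le\rho-k .
\]
By (i) and Lemma~\ref{lem:light}(a), at most $2K$ landmarks $c'$ can arise for a given $c$. There are at most $2K$ choices of $p$. The pair $(c',p)$ determines $t''$, because the points of $P_{c'}$ are more than $9H$ apart. Each $t''$ accounts for at most $2(h+2b)+1\le3h$ values of $\tau$. So at most $12K^2h<H$ values are forbidden, and we let $\tau_c$ be the least one that is not.

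Put $a_c=c-\tau_c$, and let the marks labeled $c$ be the points of $P_c-\tau_c$. Marks with the same label are more than $9H$ apart. Suppose that $p-\tau_c$ and $p'-\tau_{c'}$ were within distance $h$, where $p\in P_c$, $p'\in P_{c'}$, and $c'$ is earlier than $c$. Then by~\eqref{eq:sees} any site located at $p$ would have forbidden $\tau_c$. So all marks are more than $h$ apart. Together with~\eqref{eq:shift}, this proves (a). Part (b) follows from (ii) and $2H\le\tau_c<3H$.

\emph{Measuring the gaps.} Fix $c\in\Lambda$. Let $V_c$ be the set of sites that see $c$ at some $t\in[0,H)$, and for $u\in V_c$ let $t(u)$ be the least such $t$. By~\eqref{eq:sees} there is a unique mark $q$ labeled $c$ with
\[
\pi(u)+t(u)-\tau_c=q+e,\qquad|e|\le b .
\]
We say that $u$ \emph{reports on} $q$. All sites located in $(q+\tau_c-H,\,q+\tau_c]$ report on $q$, and every site that reports on $q$ is located within $b$ of this arc. Hence
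\begin{equation}\label{eq:reports}
\text{between $(1-2\gamma)MH$ and $(1+2\gamma)MH$ sites report on each mark labeled $c$.}
\end{equation}
There are $m_c\le2K$ such marks. So any $i$ of them receive $iMH$ reports in total, up to an error of at most $4K\gamma MH=MH/25$.

Let $u$ report on $q$. Whenever $u$ sees a landmark $c'$ at $t'$, record the number
\[
D=(t'-\tau_{c'})-(t(u)-\tau_c)
\]
together with the label $c'$. Since $q+e+D=\pi(u)+t'-\tau_{c'}$, the implications~\eqref{eq:sees} give two facts. Every recorded $D$ is within $2b$ of an integer $s$ such that $q+s$ is a mark with the recorded label. Conversely, if $q+s$ is a mark with $0\le s\le6H$, then $s-e$ is recorded.

Let $D(u)$ be the least recorded number greater than $2b$, or $\infty$ if there is none. The first fact gives $D(u)\ge s(q)-2b$. If $s(q)\le6H$, the second gives $D(u)\le s(q)+b$, since $s(q)-e>h-b>2b$. In all cases,
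\[
\wh g(u):=\min\{D(u),5H\}\qquad\text{satisfies}\qquad|\wh g(u)-g(q)|\le2b .
\]

Sort the numbers $\wh g(u)$, $u\in V_c$, and let $G_c$ consist of the entries of ranks $\lceil(i-\frac12)MH\rceil$ for $1\le i\le m_c$. Suppose that each $\wh g(u)$ were replaced by the true value $g(q)$ of the mark on which $u$ reports. By~\eqref{eq:reports}, the entry of the $i$th of these ranks would then be the $i$th smallest value of $g$ over the marks labeled $c$. (The ceiling is harmless, since~\eqref{eq:sample} forces $M\ge1/2$.) The replacement changes each entry, and hence each order statistic, by at most $2b$. This proves (c).

Finally, let $e_{c,c'}$ be the integer nearest to $1/(MH)$ times the number of $u\in V_c$ for which $D(u)$ is recorded with the label $c'$. Suppose that $u$ reports on $q$ and $s(q)\le4H$. Then $2b<D(u)\le s(q)+b$, so the first fact places the corresponding mark at $q+s$ with $0<s\le s(q)+3b$. Since marks are more than $h$ apart, $s=s(q)$. Thus $D(u)$ is recorded with the label of the next mark and with no other. By~\eqref{eq:reports}, the rounding gives the exact count, which proves (d).

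The output was computed from $U$, $M$, and the scales alone, using polynomially many edit distance computations. Only the sets $P_c$ and the marks depend on $X$ and $\pi$.
\end{proof}

\end{document}
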